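# Estimating g-Identifiable Causal Effects with Minimum Variance and Exponentially Small Bias from Datasets of Arbitrary Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect is *g-identifiable* if it is determined by a causal graph and a collection of observational and experimental distributions. Jung et al. [2023] estimate every such effect, for discrete variables with positive distributions. They bound the error by a root-$n$ term, governed by the smallest sample used, plus products of nuisance errors. In this paper, we sharpen both terms. We give an explicit variance bound and one estimator that attains it, uniformly over models and over all ratios of sample sizes. The bound remains exact where the usual first-order bound vanishes. The estimator has exponentially small bias, even if all of its pilot estimates are wrong. Finally, we give a necessary and sufficient graphical criterion for the existence of an exactly unbiased estimator. When the criterion fails and the sample sizes are comparable, exponential decay of the bias is the best possible.

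## 1 Introduction

Evidence about a causal question is often spread over several studies, which randomize different variables and may differ greatly in size. The theory of g-identification decides whether their distributions determine an effect $P(\mathbf y|do(\mathbf x))$ [Lee et al., 2019, Kivva et al., 2022]. Jung et al. [2023] supplied an estimator, MR-gID, for every such effect. Suppressing cross-fitting folds, their Theorem 2 states that

$$\hat\psi_{\rm MR}-\psi=\sum_{k,i}O_P(n_{k,i}^{-1/2})+\sum_{k,i}O_P\big(\|\mu_k^{i+1}-\mu_{k,0}^{i+1}\|\,\|\pi_k^{i}-\pi_{k,0}^{i}\|\big).\tag{1}$$

Here the $n_{k,i}$ are the sizes of the samples used by one identification formula, and $\mu,\pi$ are estimated regressions and weights. Three examples show what (1) leaves open.

**Example 1.** A treatment affects a marker and an outcome: $X\to S\to Y$, $X\to Y$, and $X\leftrightarrow Y\leftrightarrow S$. We have a small trial on $X$ and a large observational study. MR-gID returns the mean of a trial arm. The observational study cannot identify the effect, but it can reduce the variance by an arbitrarily large factor. ∎

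**Example 2.** Let $X\to M\to Y$ and $X\leftrightarrow M$, with binary variables and the same two studies. The average effect is a product $ab$ of the effects along the two directed edges. At $a=b=0$, the first-order efficiency bound is zero, which no approximately unbiased estimator attains. ∎

**Example 3.** Let $X_1\to M\to Y\leftarrow X_2$, with experiments on $\{X_1\}$ and on $\{M,X_2\}$. One record from each gives an exactly unbiased estimator of $P(y|do(x_1,x_2))$. Now add an observed common cause $W$ of $M$ and $Y$. The effect remains g-identifiable, but no unbiased estimator exists at any sample size. ∎

Efficiency in hidden-variable graphs has mainly been studied for one observational distribution [Bhattacharya et al., 2022, Nabi et al., 2026]. The closest result is by Wei [2026], who obtains first-order efficient estimators in every positive finite-state nested Markov model, using the parameterization of Evans and Richardson [2019]. For several sources, Li and Luedtke [2023] and Graham et al. [2024] develop first-order theory when specified conditional distributions agree across sources and the sampling proportions are fixed. These results do not give the exact risk under arbitrary imbalance or at degenerate models, and they do not determine the smallest possible bias.

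We contribute the following.

1. We determine the asymptotically optimal mean squared error $\mathcal V$ for every g-identifiable effect (Thms. 1 and 2). Only one effective sample size $N$ has to grow. Individual datasets may stay bounded or grow at unrelated speeds, and no nondegeneracy condition is needed.
2. We construct an estimator with mean squared error at most $(1+C/B)\mathcal V$ and bias at most $Ce^{-\kappa N/B^2}\sqrt{\mathcal V}$, where $B$ is a tuning integer. No assumption on nuisance estimates is made.
3. We show that an exactly unbiased estimator exists if and only if the experiments *tile* the ancestors of the outcome (Thm. 3). Deciding this is NP-complete.

### 1.1 Preliminaries

Let $G$ be an acyclic directed mixed graph on a set $\mathbf V$ of $d$ variables. Each variable has a finite domain with at least two values, one of which is labeled $0$. We write $\mathbf v$ for a configuration and $pa(S)$ for the set of parents of members of $S$. A *sink* of $S$ is a member with no child in $S$. The *c-components* of $S$ are its connected components under the bidirected edges within $S$. A set is *connected* if it has exactly one c-component.

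**Models.** A structural causal model (SCM) has independent latent variables $\mathbf U$ and a mechanism $p_h(v_h|\mathbf v_{pa(h)},\mathbf u)$ for each $h\in\mathbf V$. Two mechanisms may share a latent variable only if their vertices are joined by a bidirected edge. We call an SCM *noisy* if its mechanisms are bounded away from zero. Every SCM is a limit of noisy ones, obtained by mixing each mechanism with the uniform distribution. ∎

**c-factors.** Let $Q[S](\mathbf v):=\mathbb E\prod_{h\in S}p_h(v_h|\mathbf v_{pa(h)},\mathbf U)$. These tables obey three identities [Tian and Pearl, 2003]:

- **(F1)** $Q[\emptyset]=1$, and $Q[S]$ depends only on $\mathbf v_{S\cup pa(S)}$.
- **(F2)** $Q[S]$ is the product of $Q[H]$ over the c-components $H$ of $S$.
- **(F3)** $\sum_{v_h}Q[S]=Q[S\setminus h]$ for every sink $h$ of $S$.

A *formal model* is any family of real tables satisfying (F1)–(F3). Negative entries are allowed.

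Fix disjoint sets $\mathbf X$ and $\mathbf Y\ne\emptyset$. Let $D$ consist of $\mathbf Y$ and its ancestors in the subgraph on $\mathbf V\setminus\mathbf X$, and let $D_1,\dots,D_k$ be the c-components of $D$. With $\mathbf v_{\mathbf X}=\mathbf x$ and $\mathbf v_{\mathbf Y}=\mathbf y$,

$$P(\mathbf y|do(\mathbf x))=\sum_{\mathbf v_{D\setminus\mathbf Y}}Q[D](\mathbf v).\tag{2}$$ ∎

**Data.** Experiment $i\in\{1,\dots,m\}$ randomizes a set $Z_i$ according to a known positive distribution $\sigma_i$. An observational study has $Z_i=\emptyset$. We observe $n_i\ge1$ records from

$$P_i(\mathbf v)=\sigma_i(\mathbf v_{Z_i})\,Q[\mathbf V\setminus Z_i](\mathbf v).$$

All records are independent. ∎

### 1.2 Problem Statement

We work under the regularity condition of Jung et al. [2023].

**Assumption 1 (Positivity).** *For a given $c>0$, $P_i(\mathbf v)>c$ for all $i$ and $\mathbf v$.*

We suppose that some SCM satisfies this condition. The effect is g-identifiable if $P_1,\dots,P_m$ determine every $P(\mathbf y|do(\mathbf x))$ among such SCMs. The target $\psi$ is one of these probabilities, or any nonconstant linear combination of them, such as an average treatment effect.

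Unless indicated otherwise, the positive constants $C,\kappa,\lambda,N_0$ depend only on $G$, the domains, the pairs $(Z_i,\sigma_i)$, and $c$. They never depend on the sample sizes. The values of $C$ and $\kappa$ may change between lines. Proofs are in Appendix A.

## 2 Expressing Causal Effects as Polynomials in Shared Coordinates

We first place all datasets in one coordinate system, in which each dataset determines a subset of the coordinates.

**Definition 1 (Coordinates).** An *index* is a pair $a=(S,\mathbf a)$, where $S$ is connected and $\mathbf a$ is a configuration of $S\cup pa(S)$ in which no sink of $S$ equals $0$. Its coordinate is $\theta_a:=Q[S](\mathbf a)$.

For any set $S$, let $\mathcal R(S)$ be the smallest family that contains the c-components of $S$ and is closed under the following rule: if $H$ is a member and $h$ is a sink of $H$, then the c-components of $H\setminus h$ are members. Put $\mathcal R_i:=\mathcal R(\mathbf V\setminus Z_i)$.

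These coordinates are an unnormalized version of those of Evans and Richardson [2019]. The next lemma restates their recursion and the c-factor formula of Tian and Pearl [2003] in the form we need.

**Lemma 1 (Synthesis and Recovery).**

*(i) Each $Q[S](\mathbf v)$ is a polynomial of degree at most $|S|$ in the coordinates of the sets in $\mathcal R(S)$. The same polynomial is valid in every formal model.*

*(ii) If $Q[S]>0$, these coordinates are obtained from the table $Q[S]$ by a fixed sequence of additions, multiplications, and divisions.*

For lower bounds, we need to vary all coordinates freely within actual SCMs. The proof of the next lemma adapts the idea of Evans [2018] of perturbing mechanisms along a bidirected spanning tree.

**Lemma 2 (Local Freedom).** *The coordinate vectors of noisy SCMs form an open set.*

Let $\theta_i$ collect the coordinates of $\mathcal R_i$, and let $\eta$ collect those of $\mathcal R(D)$. Lemma 1 gives a polynomial map $\Pi_i$ and a rational map $\Lambda_i$ with

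$$P_i=\Pi_i(\theta_i),\qquad \theta_i=\Lambda_i(P_i).$$

Writing a dot for a Jacobian, define

$$\Theta_i:=\{\vartheta:\Pi_i(\vartheta)\ge c/2\},\qquad I_i:=\dot\Pi_i^\top\mathrm{diag}(\Pi_i)^{-1}\dot\Pi_i .$$

Thus $I_i$ is the Fisher information of one record.

**Proposition 1 (Polynomial Expression of Causal Effects).**

*(i) $P(\mathbf y|do(\mathbf x))$ is a polynomial in $\eta$ of degree at most $d$. It involves a coordinate of every $D_j$.*

*(ii) The effect is g-identifiable if and only if every $D_j$ belongs to some $\mathcal R_i$.*

*(iii) The entries of $\Pi_i$ sum to one identically, and $\Theta_i$ is compact. On $\Theta_i$, the eigenvalues of $I_i$ lie in $[\lambda,1/\lambda]$.*

Part (ii) is the known g-identification criterion [Lee et al., 2019, Kivva et al., 2022] in these coordinates. From now on the effect is g-identifiable, and $\theta$ lists only the coordinates of $\bigcup_i\mathcal R_i$. Write $\theta_i=A_i\theta$ and $\eta=A\theta$, where $A_i$ and $A$ are selection matrices. Let $\Theta^\circ$ be the nonempty open set of vectors $\theta$ arising from noisy SCMs that satisfy Assumption 1.

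## 3 Estimating g-Identifiable Causal Effects with Minimum Variance

For an $r$-tensor $T$ and a positive semidefinite matrix $\Omega$, write $\|T\|_\Omega^2:=\langle T,\Omega^{\otimes r}T\rangle$.

**Definition 2 (Effective Sample Size and Variance Bound).** Let

$$N:=\min_{j\le k}\sum_{i:\,D_j\in\mathcal R_i}n_i,\qquad J:=\sum_{i=1}^m n_iA_i^\top I_iA_i,\qquad \Omega:=AJ^{-1}A^\top,$$

$$\mathcal V(\theta):=\sum_{r=1}^{d}\frac1{r!}\,\|\nabla^r\psi(\eta)\|_\Omega^2 .\tag{3}$$

The term $r=1$ is the Cramér–Rao bound. The other terms are corrections in the manner of Bhattacharyya [1946]. Because $\psi$ is a nonconstant polynomial, $\mathcal V$ is always positive.

Let $\nu:=\sum_in_iA_i^\top A_i$. This diagonal matrix counts the records that determine each coordinate, and its entries on $\eta$ are at least $N$. By Prop. 1(iii),

$$\lambda A\nu^{-1}A^\top\preceq\Omega\preceq\lambda^{-1}A\nu^{-1}A^\top .\tag{4}$$

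Hence $\mathcal V=O(1/N)$. For $\psi=P(\mathbf y|do(\mathbf x))$, Prop. 1(i) gives $\mathcal V\asymp1/N$ at Lebesgue-almost every $\theta\in\Theta^\circ$.

Our estimator uses U-statistics twice. Given vectors $Y_1,\dots,Y_s$ and a polynomial $g$ of degree at most $s$, define $\mathsf U[g]$ by replacing each monomial $\mu_{a_1}\cdots\mu_{a_r}$ with the average of $Y_{b_1,a_1}\cdots Y_{b_r,a_r}$ over distinct $b_1,\dots,b_r$. Write $(s)_r:=s(s-1)\cdots(s-r+1)$.

**Lemma 3 (Variance of a U-Statistic [Hoeffding, 1948]).** *If the $Y_b$ are i.i.d. with mean $\mu$ and covariance $\Sigma$, then*

$$\mathbb E\,\mathsf U[g]=g(\mu),\qquad \mathrm{Var}\,\mathsf U[g]=\sum_{r=1}^{s}\frac{\|\nabla^rg(\mu)\|^2_\Sigma}{r!\,(s)_r}.$$

To estimate a rational function, we estimate a polynomial approximation of it without bias. This is a standard device in functional estimation [Lepski et al., 1999, Jiao et al., 2015, Wu and Yang, 2016].

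**Lemma 4 (Rational Functions).** *Let $F$ be a vector-valued rational function whose denominator has no zero on the set $\mathcal P_c$ of distributions $P\ge c$. For all large $s$, there is a statistic $\hat F$ of $s$ i.i.d. records such that, for every $P\in\mathcal P_c$,*

$$\|\mathbb E\hat F-F(P)\|\le Ce^{-\kappa s},\qquad \|s\,\mathrm{Cov}(\hat F)-\dot F(P)\Sigma_P\dot F(P)^\top\|\le C/s .$$

*Here $\Sigma_P:=\mathrm{diag}(P)-PP^\top$, and the constants may depend on $F$.*

We apply Lemma 4 to $\Lambda_i$ and to the residual $\Delta_i(P):=P-\Pi_i(\Lambda_i(P))$. The residual vanishes at the true distribution, so it can serve as a control variate. Its weight is $W_i:=I_i^{-1}\dot\Pi_i^\top\mathrm{diag}(\Pi_i)^{-1}$.

**Definition 3 (U-gID Estimator).** Fix an integer $B\ge d$.

1. Retain the datasets in $L:=\{i:n_i\ge N/(mB)\}$ and the coordinates that they determine. From each retained dataset, form disjoint batches $0,1,\dots,B$ of size $s_i:=\lfloor n_i/(B+1)\rfloor$.
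2. Let $\hat P_i$ be the empirical distribution of batch $0$. Set the pilot $\tilde\theta_i:=\Lambda_i(\hat P_i)$ if $\hat P_i\ge c/2$ and $\Lambda_i(\hat P_i)\in\Theta_i$. Otherwise use a fixed point of $\Theta_i$. Let $\tilde I_i,\tilde W_i$ be $I_i,W_i$ evaluated at the pilot.
3. On each batch $b\ge1$, apply Lemma 4 to $(\Lambda_i,\Delta_i)$ and put $T_{i,b}:=\hat\Lambda_{i,b}+\tilde W_i\hat\Delta_{i,b}$.
4. With $\tilde J:=\sum_{i\in L}n_iA_i^\top\tilde I_iA_i$, combine the datasets by
$$\hat\eta_b:=A\tilde J^{-1}\sum_{i\in L}n_iA_i^\top\tilde I_iT_{i,b}.$$
5. Return $\hat\psi:=\mathsf U[\psi]$, computed from $\hat\eta_1,\dots,\hat\eta_B$.

Each $D_j$ belongs to some $\mathcal R_i$ with $n_i\ge N/m$, so Step 1 keeps all of $\eta$.

**Theorem 1 (Finite-Sample Analysis of U-gID).** *For every SCM satisfying Assumption 1, all sample sizes with $N\ge N_0$, and every integer $d\le B\le N^{1/4}$,*

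$$\mathbb E(\hat\psi-\psi)^2\le\Big(1+\frac CB\Big)\mathcal V,\qquad |\mathbb E\hat\psi-\psi|\le Ce^{-\kappa N/B^2}\sqrt{\mathcal V}.\tag{5}$$

A large fixed $B$ brings the risk within any prescribed factor $1+\varepsilon$ of $\mathcal V$, with bias exponentially small in $N$. The choice $B=\lfloor N^{1/4}\rfloor$ gives the factor $1+O(N^{-1/4})$ and bias $O(e^{-\kappa\sqrt N})$.

By Prop. 1(ii), any identification formula uses, for each $j$, a dataset with $D_j\in\mathcal R_i$. The smallest sample size in (1) is therefore at most $N$. Thus (5) implies a bound of the form (1) with the second sum deleted. In finite domains, a suitable plug-in estimator also has the rate $N^{-1/2}$. The further content of (5) is the bias bound and the exact leading term, which the next theorem shows to be optimal.

**Theorem 2 (Optimality).** *Let $O\subseteq\Theta^\circ$ be nonempty and open. Take any sequence of sample sizes with $N\to\infty$, and any estimators $\tilde\psi$.*

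*(a) If $\sup_{\theta\in O}|\mathbb E_\theta\tilde\psi-\psi|/\sqrt{\mathcal V(\theta)}\to0$, then at every $\theta\in O$,*
$$\liminf\ \mathbb E_\theta(\tilde\psi-\psi)^2/\mathcal V(\theta)\ge1.$$

*(b) With no condition on the bias,*
$$\liminf\ \sup_{\theta\in O}\mathbb E_\theta(\tilde\psi-\psi)^2/\mathcal V(\theta)\ge1.$$

To describe the limit distribution, define the polynomial

$$g_{\mathbf n}(u):=\frac{\psi(\eta+\Omega^{1/2}u)-\psi(\eta)}{\sqrt{\mathcal V}}.\tag{6}$$

By (3), its coefficients are bounded, so every sequence of these polynomials has a convergent subsequence.

**Corollary 1 (Robustness and Limit Law).**

*(a) Replace the pilots by arbitrary points of $\Theta_i$ that are independent of batches $1,\dots,B$. The bias bound in (5) still holds, and the mean squared error is at most $C\mathcal V$.*

*(b) Fix $\theta\in\Theta^\circ$. Suppose that $B\to\infty$, $B\le N^{1/4}$, and $g_{\mathbf n}\to\sum_\alpha g_\alpha u^\alpha$. Then*
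$$(\hat\psi-\psi)/\sqrt{\mathcal V}\ \Rightarrow\ \sum_\alpha g_\alpha\mathrm{He}_\alpha(\xi),$$
*where $\xi$ is a standard normal vector and the $\mathrm{He}_\alpha$ are Hermite polynomials. In particular, the limit is $\mathcal N(0,1)$ whenever $\|\nabla\psi\|^2_\Omega/\mathcal V\to1$.*

**Remark 1 (Unknown Randomization).** If $\sigma_i$ is unknown, append its free entries to $\theta_i$. The maps $\Pi_i$ and $\Lambda_i$ remain polynomial and rational, so the proofs for this section are unchanged. The matrix $\Omega$ is also unchanged, because the original scores have mean zero given $Z_i$.

**Example 4 (Application of Thm. 1 to Examples 1 and 2).** Let $n_1$ be the trial size and $n_2$ the observational size.

In Example 1, the families are $\mathcal R_1=\{\{S,Y\},\{S\}\}$ and $\mathcal R_2=\{\{X,S,Y\},\{X\},\{S\}\}$. They share only $\{S\}$. For binary $Y$ and $\psi=P(Y=1|do(x))$,

$$\mathcal V=\frac{\mathbb E\,\mathrm{Var}(Y|S)}{n_1\sigma_1(x)}+\frac{\mathrm{Var}\,\mathbb E(Y|S)}{n_1\sigma_1(x)+n_2P_2(x)},$$

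with moments taken under $do(x)$. This has the familiar form of a double-sampling variance. The trial arm mean has $n_1\sigma_1(x)$ in both denominators.

In Example 2, $\mathcal V=b^2v_a+a^2v_b+v_av_b$, where $v_a\asymp1/n_1$ and $v_b\asymp1/(n_1+n_2)$ are the Cramér–Rao bounds for $a$ and $b$. At $a=b=0$, the optimal error has order $\{n_1(n_1+n_2)\}^{-1/2}$. The limit law there is a product of two independent standard normals. ∎

## 4 Characterizing Exactly Unbiased Estimation

We now determine when the bias can be removed altogether. In this section, $\psi=P(\mathbf y|do(\mathbf x))$ and $n:=\sum_in_i$.

**Definition 4 (Tiling).** A *tile* of experiment $i$ is a nonempty union $T$ of c-components of $D$ such that $T\cap Z_i=\emptyset$ and $pa(T)\subseteq T\cup Z_i$. A *tiling* is a partition of $D$ into tiles, each assigned to an experiment of which it is a tile, with at most $n_i$ tiles assigned to experiment $i$.

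It is classical that only polynomials in the sampling distributions can be estimated without bias [Halmos, 1946]. The difficulty here is that the distributions satisfy many constraints, so a formula containing divisions may still agree with a polynomial on the model. Tilings account for every such case.

**Theorem 3 (Bias Dichotomy).** *The following hold for all finite domains.*

*(a) If a tiling exists, some estimator is exactly unbiased in every SCM, even without Assumption 1.*

*(b) If no tiling exists, then for every nonempty open $O\subseteq\Theta^\circ$ and every estimator $\tilde\psi$,*
$$\sup_{\theta\in O}|\mathbb E_\theta\tilde\psi-\psi|\ge e^{-C_On},$$
*where $C_O$ does not depend on the sample sizes or on $\tilde\psi$.*

*(c) Deciding whether a tiling exists is NP-complete, even among g-identifiable effects.*

Suppose that $N\asymp n$, as happens when the sample sizes are comparable. Then Thms. 1 and 3 show that the smallest worst-case bias is zero if a tiling exists, and $e^{-\Theta(n)}$ otherwise.

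**Example 5 (Application of Thm. 3).** In Example 3, $\{M\}$ and $\{Y\}$ form a tiling. After $W$ is added, $M$ and $Y$ must still lie in different tiles. Both tiles must contain $W$, so no tiling exists.

Neither running example of Jung et al. [2023] has a tiling. In their first example, the parent $X$ of $Z$ is never randomized. In their second, no experiment randomizes both parents of $R$. ∎

## 5 Conclusions

We expressed every g-identifiable effect as a polynomial in coordinates shared by the datasets (Prop. 1). This led to an estimator with exponentially small bias (Thm. 1) and asymptotically optimal risk at all sample-size ratios (Thm. 2). We also characterized when the bias can be zero (Thm. 3).

The results have three limitations. First, they concern fixed finite domains, as in the main text of Jung et al. [2023], and do not cover the continuous covariates of their Appendix C. Second, the constants may grow rapidly with the graph. Third, the upper and lower exponents for the bias match only when $N\asymp n$. The variance results do not need this last condition.

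## References

- E. W. Barankin. Locally best unbiased estimates. *Ann. Math. Statist.*, 1949.
- R. Bhattacharya, R. Nabi, and I. Shpitser. Semiparametric inference for causal effects in graphical models with hidden variables. *JMLR*, 2022.
- A. Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, 1946.
- R. J. Evans. Margins of discrete Bayesian networks. *Ann. Statist.*, 2018.
- R. J. Evans and T. S. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 2019.
- R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- E. Graham, M. Carone, and A. Rotnitzky. Towards a unified theory for semiparametric data fusion with individual-level data. Preprint, 2024.
- P. R. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.*, 1946.
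- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
- J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.
- Y. Jung, I. Díaz, J. Tian, and E. Bareinboim. Estimating causal effects identifiable from a combination of observations and experiments. *NeurIPS*, 2023.
- R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
- Y. Kivva, E. Mokhtarian, J. Etesami, and N. Kiyavash. Revisiting the general identifiability problem. *UAI*, 2022.
- S. Lee, J. D. Correa, and E. Bareinboim. General identifiability with arbitrary surrogate experiments. *UAI*, 2019.
- O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- S. Li and A. Luedtke. Efficient estimation under data fusion. *Biometrika*, 2023.
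- R. Nabi, A. Guo, and L. Liu. Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602, 2026.
- G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 1989.
- J. Tian and J. Pearl. On the identification of causal effects. UCLA Technical Report R-290-L, 2003.
- H. Wei. Recursive-head geometry and order-free efficient inference in finite-state nested Markov models. arXiv:2609.17939, 2026.
- Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

## A Proofs

### A.1 Proof of Lemma 1

(i) We use induction on $|S|$ and then on the number of sinks of $S$ with value $0$. If $S$ is not connected, apply (F1) or (F2). If $S$ is connected and no sink equals $0$, the entry is a coordinate. Otherwise let $h$ be the first sink with value $0$. By (F3),

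$$Q[S](\mathbf v)=Q[S\setminus h](\mathbf v)-\sum_{v_h'\ne0}Q[S](v_h',\mathbf v_{\mathbf V\setminus h}).$$

The induction hypothesis applies to every term on the right. Only coordinates of $\mathcal R(S)$ arise, and the degree bound is preserved.

(ii) Fix a topological order. Let $S_{\le h}$ and $S_{<h}$ be the members of $S$ up to $h$ and strictly before $h$. By (F3), their tables are sums of entries of $Q[S]$. Let $H$ be a c-component of $S$ and let $h\in H$. By (F2),

$$Q[S_{\le h}]/Q[S_{<h}]=Q[H_{\le h}]/Q[H_{<h}].$$

Multiplying over $h\in H$ recovers $Q[H]$, which is therefore positive. Identity (F3) then gives $Q[H\setminus h]$ for each sink $h$. Iterating these two steps reaches every member of $\mathcal R(S)$. When a coordinate is read from its table, irrelevant arguments are set to $0$. □

### A.2 Proof of Lemma 2

Fix a noisy SCM. For each index $a=(S,\mathbf a)$ and each $h\in S$, choose a value $a'_h\ne a_h$, with $a'_h=0$ if $h$ is a sink of $S$. Put

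$$\phi_{a,h}:=(\mathbb 1\{v_h=a_h\}-\mathbb 1\{v_h=a_h'\})\,\mathbb 1\{\mathbf v_{pa(h)}=\mathbf a_{pa(h)}\},\qquad\Phi_a:=\prod_{h\in S}\phi_{a,h}.$$

Choose a rooted bidirected spanning tree of $S$. On each of its edges $e$, place a new independent uniform sign $\xi_{a,e}$. Replace each mechanism $p_h$ by

$$p_h+\sum_{a=(S,\mathbf a):\,h\in S}\gamma_{a,h}\,\phi_{a,h}\prod_{e\ni h}\xi_{a,e}.$$

Here $\gamma_{a,h}$ is a parameter $\tau_a$ if $h$ is the root, and a small fixed $\gamma>0$ otherwise. Since $\sum_{v_h}\phi_{a,h}=0$, this defines a noisy SCM for all small $\tau$. Denote its tables by $Q^\tau$.

Expand the product defining $Q^\tau[H]$ and average over the signs. A term survives only if, for each $a$, the vertices contributing a factor $\phi_{a,h}$ include both or neither endpoint of every tree edge. These vertices must then be all of $S$ or none of it. Hence $Q^0=Q$, and

$$\frac{\partial Q^\tau[H]}{\partial\tau_a}\Big|_{\tau=0}=\mathbb 1\{S\subseteq H\}\,\gamma^{|S|-1}\,\Phi_a\,Q[H\setminus S].$$

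Let $(S,\mathbf b)$ be an index with $\Phi_a(\mathbf b)\ne0$. Then $\mathbf b=\mathbf a$ on $pa(S)$, which contains every non-sink of $S$. At a sink, $b_h\in\{a_h,0\}$ and $b_h\ne0$. Thus $\Phi_a(\mathbf b)=\mathbb 1\{\mathbf b=\mathbf a\}$.

Order the indices by $|S|$. The Jacobian of the map from $\tau$ to the coordinates is then triangular, with diagonal entries $\gamma^{|S|-1}$. The inverse function theorem completes the proof. □

### A.3 Proof of Proposition 1

We use a family of formal models that also serves in the proof of Thm. 3. For $K\subseteq\{1,\dots,k\}$, write $D_K:=\bigcup_{j\in K}D_j$ and $t^K:=\prod_{j\in K}t_j$.

**Lemma 5 (Test Family).** *Fix $\mathbf x,\mathbf y$. There are formal models $Q_t$, $t\in\mathbb R^k$, whose entries are affine in each $t_j$, such that:*

1. *$Q_t[S]$ involves $t_j$ only if $D_j\subseteq S$.*
2. *For $K\neq\emptyset$, the monomial $t^K$ occurs in an entry of $Q_t[\mathbf V\setminus Z_i]$ only if $D_K$ is a tile of experiment $i$.*
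3. *The coefficient of $t_1\cdots t_k$ on the right side of (2) is $1$.*

*Proof.* Give each variable two distinct values, called *on* and *off*, so that the entries of $\mathbf x$ and $\mathbf y$ are on. Define

$$\phi_h:=(\mathbb 1\{h\text{ on}\}-\mathbb 1\{h\text{ off}\})\,\mathbb 1\{\text{all parents of }h\text{ on}\},$$

$$Q_t[S]:=\sum_{K:\,D_K\subseteq S}t^K\prod_{h\in D_K}\phi_h\prod_{h\in S\setminus D_K}\mathbb 1\{h\text{ off}\}.$$

Identity (F1) and claim 1 are immediate. Each $D_j\subseteq S$ lies in one c-component of $S$, so the sum factorizes as in (F2). If $h$ is a sink of $S$, only its own factor involves $v_h$. That factor sums to $0$ if $h\in D_K$ and to $1$ otherwise, which gives (F3).

In $Q_t[\mathbf V\setminus Z_i]$, a nonzero coefficient of $t^K$ requires $D_K\cap Z_i=\emptyset$. It also requires all parents of $D_K$ to be on and all vertices outside $D_K\cup Z_i$ to be off. Hence $pa(D_K)\subseteq D_K\cup Z_i$, which proves claim 2.

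Every vertex of $D\setminus\mathbf Y$ has a child in $D$, and $pa(D)\subseteq D\cup\mathbf X$. So only the all-on configuration contributes to the coefficient of $t_1\cdots t_k$ in (2), and it contributes $1$. □

*Proof of Proposition 1.* (i) Lemma 1 and (2) give the polynomial. Along the test family it depends on each $t_j$, by claim 3. Among the sets in $\mathcal R(D)$, only $D_j$ has coordinates that can involve $t_j$, by claim 1.

(ii) If $D_j\in\mathcal R_i$, then $\mathcal R(D_j)\subseteq\mathcal R_i$. This gives sufficiency. Suppose that some $D_j$ lies in no $\mathcal R_i$. By (i), the effect depends on a coordinate that enters no $\Pi_i$. The corresponding partial derivative is a nonzero polynomial, so by Lemma 2 it is nonzero at some noisy SCM satisfying Assumption 1. Changing only that coordinate changes the effect and preserves every $P_i$.

(iii) By Lemma 2, the identities $\sum_{\mathbf v}\Pi_i(\vartheta)(\mathbf v)=1$ and $\Lambda_i(\Pi_i(\vartheta))=\vartheta$ hold on a nonempty open set. After clearing denominators, they are polynomial identities. The first therefore holds everywhere, and the second holds wherever $\Pi_i>0$.

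The closed set $\Theta_i$ thus lies in the continuous image $\Lambda_i(\mathcal P_{c/2})$, so it is compact. Also, $\dot\Lambda_i\dot\Pi_i=\mathrm{Id}$ shows that $I_i$ is positive definite on $\Theta_i$. Compactness gives $\lambda$. □

### A.4 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* The statistic $\mathsf U[g]$ is the unique symmetric function that is affine in each $Y_b$ and equals $g(y)$ when all arguments equal $y$. Taylor's formula therefore gives

$$\mathsf U[g]=g(\mu)+\sum_{r\ge1}\frac1{(s)_r}\sum_{b_1<\dots<b_r}\nabla^rg(\mu)[Y_{b_1}-\mu,\dots,Y_{b_r}-\mu].$$

The inner summands are centered and mutually uncorrelated. There are $\binom sr$ of order $r$, and each has variance $\|\nabla^rg(\mu)\|_\Sigma^2$. □

*Proof of Lemma 4.* Write $F=F_1/F_2$ with polynomial numerator and scalar polynomial denominator. After multiplying both by a small positive multiple of $F_2$, we may assume $2\beta\le F_2\le1$ on $\mathcal P_c$ for some $\beta>0$. Choose $\rho\in(0,1]$ such that $|1-F_2|\le1-\beta$ on every complex polydisc of radius $\rho$ centered in $\mathcal P_c$. The polynomial

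$$F^{(q)}:=F_1\sum_{l<q}(1-F_2)^l=F\,\{1-(1-F_2)^q\}$$

is uniformly bounded on these polydiscs and lies within $Ce^{-\beta q}$ of $F$.

Let $C_1$ be the number of configurations divided by $\rho^2$. Choose $q=\lfloor\kappa' s\rfloor$, with $\kappa'>0$ so small that $\deg F^{(q)}\le s/(2C_1)$ for large $s$. Let $\hat F:=\mathsf U[F^{(q)}]$, computed from the indicator vectors of the records. The bias bound follows.

For the covariance, fix a unit vector $e$. Cauchy's estimates and $\Sigma_P\preceq\mathrm{Id}$ give

$$\|\nabla^r(e^\top F^{(q)})(P)\|_{\Sigma_P}^2\le C(r!)^2C_1^r.$$

Since $\binom sr\ge(s/r)^r$, the terms with $r\ge2$ in Lemma 3 sum to at most

$$C\sum_{2\le r\le s/(2C_1)}(C_1r/s)^r\le C(C_1/s)^2\sum_{r\ge2}r^22^{2-r}\le C/s^2.$$

In the term $r=1$, Cauchy's estimates let us replace $\dot F^{(q)}$ by $\dot F$ with an exponentially small error. □

### A.5 Proof of Theorem 1 and Corollary 1(a)

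The next lemma makes the analysis uniform in the sample sizes. It is a version of the weight-independent bounds for least squares of Stewart [1989].

Let $L'$ be a family of datasets whose coordinates include $\eta$. Define $J_{L'}$ and $\Omega_{L'}$ as in Def. 2, using only these datasets and their coordinates. By Lagrange multipliers,

$$w^\top\Omega_{L'}^{-1}w=\min\{\zeta^\top J_{L'}\zeta:\ A\zeta=w\},\tag{7}$$

and the minimizer is $\zeta=J_{L'}^{-1}A^\top\Omega_{L'}^{-1}w$.

**Lemma 6 (Unbalanced Weights).** *The minimizer in (7) satisfies $\|\zeta\|\le C\|w\|$. Moreover, the family $L$ in Def. 3 satisfies $\Omega_L\preceq(1+C/B)\,\Omega$.*

*Proof.* Number the datasets of $L'$ in decreasing order of size. Let $\zeta^{(l)}$ agree with $\zeta$ on $\eta$ and on the coordinates of the first $l$ datasets, and let it vanish elsewhere. The vector $\zeta^{(l-1)}$ is feasible in (7) and leaves the first $l-1$ terms of the objective unchanged. Minimality of $\zeta$ gives

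$$\lambda n_l\|A_l\zeta\|^2\le\sum_{i\ge l}n_i\,(A_i\zeta^{(l-1)})^\top I_i\,(A_i\zeta^{(l-1)})\le\frac{mn_l}{\lambda}\|\zeta^{(l-1)}\|^2 .$$

Thus $\|\zeta^{(l)}\|^2\le(1+m/\lambda^2)\|\zeta^{(l-1)}\|^2$. Since $\|\zeta^{(0)}\|=\|w\|$, the first claim follows.

For the second claim, extend the minimizer for $L$ by zeros. The discarded datasets contain at most $N/B$ records in total, so (7) gives

$$w^\top\Omega^{-1}w\le w^\top\Omega_L^{-1}w+C(N/B)\|w\|^2.$$

Each coordinate of $\eta$ belongs to a retained dataset of size at least $N/m$. Hence $w^\top\Omega_L^{-1}w\ge\lambda(N/m)\|w\|^2$. It follows that $\Omega^{-1}\preceq(1+C/B)\Omega_L^{-1}$. □

*Proof of Theorem 1.* We condition on the pilots until the last step. The vectors $\hat\eta_1,\dots,\hat\eta_B$ are then i.i.d. Put

$$\delta:=\max_{i\in L}\|\tilde\theta_i-\theta_i\|,\qquad\epsilon:=\delta+1/B.$$

Both are bounded, by compactness. For large $N_0$ and $i\in L$,

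$$s_i\ge\frac{N}{4mB^2}\ge\frac{\sqrt N}{4m}\ge\frac{B^2}{4m},\qquad \frac{n_i}{s_i}\le B\Big(1+\frac CB\Big).\tag{8}$$

*Step 1: one dataset.* Let $e_i:=\mathbb ET_{i,b}-\theta_i$. Since $\Delta_i(P_i)=0$ and $\tilde W_i$ is bounded, Lemma 4 gives $\|e_i\|\le Ce^{-\kappa s_i}$.

Hold $W_i$ at its true value. Because $W_i\dot\Pi_i=\mathrm{Id}$, the Jacobian of $\Lambda_i+W_i\Delta_i$ at $P_i$ is

$$\dot\Lambda_i+W_i(\mathrm{Id}-\dot\Pi_i\dot\Lambda_i)=W_i.$$

The entries of $\Pi_i$ sum to one, so $W_iP_i=0$ and $W_i\Sigma_{P_i}W_i^\top=I_i^{-1}$. The maps $I_i$ and $W_i$ are smooth near the compact set $\Theta_i$, so they are Lipschitz on it. Lemma 4 and (8) now give

$$\mathrm{Cov}(T_{i,b})\preceq(1+C\epsilon)\frac B{n_i}\tilde I_i^{-1}.$$

*Step 2: combining datasets.* Put $\tilde\Omega:=A\tilde J^{-1}A^\top$. We have $I_i\preceq(1+C\delta)\tilde I_i$, so Lemma 6 gives $\tilde\Omega\preceq(1+C\epsilon)\Omega$. By independence of the datasets,

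$$\mathrm{Cov}(\hat\eta_b)\preceq(1+C\epsilon)\,B\,\Omega .\tag{9}$$

Next, $\mathbb E\hat\eta_b-\eta=A\zeta$, where $\zeta:=\tilde J^{-1}\sum_{i\in L}n_iA_i^\top\tilde I_ie_i$. The tuple $(A_i\zeta)_i$ is an orthogonal projection of $(e_i)_i$ in the inner product with blocks $n_i\tilde I_i$. By (8), $n_i\le Cs_i^2$. Therefore

$$\zeta^\top\tilde J\zeta\le\sum_{i\in L}n_ie_i^\top\tilde I_ie_i\le Ce^{-\kappa N/B^2}.$$

Let $u_0:=\Omega^{-1/2}A\zeta$. Formula (7), applied to $\tilde J$, and the bound $\tilde\Omega\preceq C\Omega$ give $\|u_0\|^2\le C\zeta^\top\tilde J\zeta$. Hence

$$\|u_0\|\le Ce^{-\kappa N/B^2}\le C/B.\tag{10}$$

*Step 3: the final U-statistic.* The polynomial $g_{\mathbf n}$ in (6) has degree at most $d$, vanishes at $0$, and satisfies $\sum_{r\ge1}\|\nabla^rg_{\mathbf n}(0)\|^2/r!=1$. Its coefficients are therefore bounded, uniformly over models and sample sizes.

By Lemma 3, the conditional bias of $\hat\psi$ is $\sqrt{\mathcal V}\,g_{\mathbf n}(u_0)$. Its absolute value is at most $C\|u_0\|\sqrt{\mathcal V}$.

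Tensor powers preserve the order $\preceq$ on positive semidefinite matrices. By Lemma 3, (9), and (10), the conditional variance is at most

$$\mathcal V\sum_{r=1}^d\frac{B^r(1+C\epsilon)^r}{(B)_r}\,\frac{\|\nabla^rg_{\mathbf n}(u_0)\|^2}{r!}\le(1+C\epsilon)\,\mathcal V .$$

The conditional mean squared error is thus at most $(1+C\epsilon)\mathcal V$. These bounds hold for all pilot values, which proves Corollary 1(a).

*Step 4: averaging over the pilots.* If $\|\hat P_i-P_i\|$ is below a small constant, both checks in Step 2 of Def. 3 succeed and $\|\tilde\theta_i-\theta_i\|\le C\|\hat P_i-P_i\|$. Otherwise the same inequality follows from boundedness of $\Theta_i$. Since $\mathbb E\|\hat P_i-P_i\|\le s_i^{-1/2}$, (8) gives $\mathbb E\delta\le C/B$. Averaging the conditional bounds proves (5). □

### A.6 Proof of Theorem 2 and Corollary 1(b)

*Local submodel.* Fix $\theta\in O$ and let $\Gamma:=J^{-1}A^\top\Omega^{-1/2}$. Then $A\Gamma=\Omega^{1/2}$ and $\Gamma^\top J\Gamma=\mathrm{Id}$. Lemma 6, (4), and Prop. 1(iii) give

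$$\|\Gamma u\|\le C\|u\|/\sqrt N,\qquad n_i\|A_i\Gamma u\|^2\le\|u\|^2/\lambda .$$

For bounded $u$, the point $\theta+\Gamma u$ therefore eventually lies in $O$. This holds even if some $n_i$ stay bounded.

Write the likelihood ratio of $\theta+\Gamma u$ to $\theta$, for one record of dataset $i$, as $1+\ell_{i,u}$. Then $\mathbb E_\theta\ell_{i,u}=0$ and

$$\ell_{i,u}=(\dot\Pi_iA_i\Gamma u)/P_i+O(\|A_i\Gamma u\|^2).$$

Consequently, for bounded $u,u'$,

$$\max_{i,\mathbf v}|\ell_{i,u}(\mathbf v)|=O(N^{-1/2}),\qquad\sum_in_i\,\mathbb E_\theta\ell_{i,u}\ell_{i,u'}=u^\top u'+O(N^{-1/2}).\tag{11}$$

Each summand in the second expression is bounded. The likelihood ratios $\mathcal L_u$ of the full data thus satisfy

$$\mathbb E_\theta\mathcal L_u\mathcal L_{u'}=\prod_i(1+\mathbb E_\theta\ell_{i,u}\ell_{i,u'})^{n_i}\to e^{u^\top u'}.\tag{12}$$

*Proof of Theorem 2(a).* Following Barankin [1949], we correlate the estimator with linear combinations of likelihood ratios.

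Let $\mathcal F$ be the Hilbert space of power series $g=\sum_\alpha g_\alpha u^\alpha$ with

$$\|g\|^2:=\sum_\alpha\alpha!\,g_\alpha^2=\sum_{r\ge0}\|\nabla^rg(0)\|^2/r!<\infty.$$

Its elements are entire functions. The functions $k_u(u'):=e^{u^\top u'}$ satisfy $\langle g,k_u\rangle=g(u)$. An entire function that vanishes on the real unit ball is zero, so the span of $\{k_u:\|u\|\le1\}$ is dense in $\mathcal F$.

By passing to subsequences, we may assume $g_{\mathbf n}\to g$ with $\|g\|=1$. Take a finite sum $f=\sum_lc_lk_{u_l}\neq0$ with $\|u_l\|\le1$, and set

$$Y_f:=\sum_lc_l\mathcal L_{u_l},\qquad T:=(\tilde\psi-\psi(\eta))/\sqrt{\mathcal V(\theta)}.$$

We have $\mathcal V(\theta+\Gamma u_l)\le C\mathcal V(\theta)$. Indeed, $\Omega$ changes by at most a constant factor by (4), and the derivatives of $g_{\mathbf n}$ are bounded on the unit ball. The bias condition therefore gives $\mathbb E_\theta T\mathcal L_{u_l}=g_{\mathbf n}(u_l)+o(1)$. Together with (12), this yields

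$$\mathbb E_\theta TY_f\to\langle g,f\rangle,\qquad \mathbb E_\theta Y_f^2\to\|f\|^2.\tag{13}$$

By the Cauchy–Schwarz inequality, $\liminf\mathbb E_\theta T^2\ge\langle g,f\rangle^2/\|f\|^2$. Letting $f\to g$ proves the claim. □

*Proof of Theorem 2(b).* Choose $\theta\in O$ at which every first partial derivative of $\psi$ is nonzero, apart from those that vanish identically. Let $N_\psi\ge N$ be the smallest entry of $\nu$ among the coordinates that $\psi$ involves.

By (4), the first term of (3) has order $1/N_\psi$, and the other terms are $O(N_\psi^{-2})$. Hence $g_{\mathbf n}(u)=e^\top u+o(1)$ coefficientwise, for a unit vector $e$ that depends on the sample sizes.

Consider $\theta_t:=\theta+t\Gamma e$ for $|t|\le R$, with $R$ fixed. Uniformly on this path, each $I_i$ changes by a factor $1+o(1)$ in the order $\preceq$. The same is then true of $J$ and $\Omega$. It follows that the Fisher information for $t$ is $1+o(1)$, and that

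$$\mathcal V(\theta_t)=(1+o(1))\mathcal V(\theta),\qquad \frac{d}{dt}\psi(A\theta_t)=(1+o(1))\sqrt{\mathcal V(\theta)}.$$

The van Trees inequality [Gill and Levit, 1995] bounds the Bayes risk under a prior $\pi$ from below by

$$\frac{(\int\psi'\pi)^2}{\int I\pi+\int(\pi')^2/\pi},$$

where $I$ is the Fisher information and $\pi$ is absolutely continuous and vanishes at the endpoints. Take $\pi(t)=R^{-1}\cos^2(\pi_0t/2R)$, where $\pi_0=3.14\ldots$, so that $\int(\pi')^2/\pi=\pi_0^2/R^2$. The lower limit in (b) is then at least $(1+\pi_0^2/R^2)^{-1}$. Let $R\to\infty$. □

*Proof of Corollary 1(b).* By Thm. 1, the estimator $\hat\psi$ satisfies the bias condition on $O=\Theta^\circ$, and $\limsup\mathbb E_\theta T^2\le1$. Thus (13) gives

$$\limsup\mathbb E_\theta(T-Y_f)^2\le\|g-f\|^2.$$

By (11), the sum of $\ell_{i,u}^2$ over all records converges in probability to $\|u\|^2$. Lindeberg's theorem and a second-order expansion of the logarithm then show that finitely many $\mathcal L_u$ converge jointly in distribution to $e^{u^\top\xi-\|u\|^2/2}$.

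The linear map $\mathcal H:u^\alpha\mapsto\mathrm{He}_\alpha(\xi)$ is an isometry from $\mathcal F$ into $L^2$, and it sends $k_u$ to $e^{u^\top\xi-\|u\|^2/2}$. Hence $Y_f\Rightarrow\mathcal Hf$. Letting $f\to g$ gives $T\Rightarrow\mathcal Hg$.

If $\|\nabla\psi\|^2_\Omega/\mathcal V\to1$, every subsequential limit $g$ is linear with norm one. Then $\mathcal Hg$ is standard normal. □

### A.7 Proof of Theorem 3

(a) Let $T_1,\dots,T_r$ be a tiling, with $T_l$ assigned to experiment $i_l$. Choose distinct records $\mathbf V^{(l)}$ from these experiments. Set $\mathbf v_{\mathbf X}=\mathbf x$ and $\mathbf v_{\mathbf Y}=\mathbf y$, and fix the entries of $\mathbf v$ outside $D\cup\mathbf X$ arbitrarily. Define

$$\tilde\psi:=\sum_{\mathbf v_{D\setminus\mathbf Y}}\ \prod_{l=1}^r\frac{\mathbb 1\{\mathbf V^{(l)}\text{ agrees with }\mathbf v\text{ on }T_l\cup Z_{i_l}\}}{\sigma_{i_l}(\mathbf v_{Z_{i_l}})}.$$

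The set $T_l$ contains all of its parents in $\mathbf V\setminus Z_{i_l}$. By repeated use of (F3), the $l$th factor has mean $Q[T_l](\mathbf v)$. The factors are independent, and $\prod_lQ[T_l]=Q[D]$ by (F2). Equation (2) gives $\mathbb E\tilde\psi=\psi$.

(b) We may average out any auxiliary randomization. Then $\mathbb E_\theta\tilde\psi$ is a linear combination of products

$$\prod_{i=1}^m\prod_{l=1}^{n_i}\Pi_i(\theta_i)(\mathbf v^{(i,l)}),\tag{14}$$

with one factor for each record. The bias is therefore the restriction to $\Theta^\circ$ of a polynomial $b(\theta)$ of degree at most $dn$.

Substitute the coordinates $\theta(t)$ of the test family. This is legitimate because Lemma 1(i) holds in formal models. Suppose that $t_1\cdots t_k$ occurs in a product (14). Then the factors supply monomials $t^K$ whose index sets partition $\{1,\dots,k\}$. By claim 2 of Lemma 5, the nonempty sets $D_K$ form a tiling.

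No tiling exists, so this monomial occurs in none of the products. By claim 3, its coefficient in $b(\theta(t))$ is $-1$. Cauchy's formula gives a complex point $t^*$ with all $|t_j^*|=1$ and

$$|b(\theta(t^*))|\ge1.$$

The point $\theta(t^*)$ lies in a bounded set that does not depend on the sample sizes or on the estimator.

Bernstein's growth inequality implies that a polynomial $p$ of degree at most $q$ satisfies

$$|p(z)|\le(2|z|+1)^q\max_{[-1,1]}|p|\qquad(z\in\mathbb C).$$

Choose a closed cube inside $O$, rescale it, and apply this inequality to one coordinate at a time. We obtain $1\le e^{C_On}\sup_O|b|$.

(c) A tiling can be checked in polynomial time. For hardness, we reduce from Exact Cover [Karp, 1972]. Given nonempty sets $K_1,\dots,K_m$ with union $\{1,\dots,k\}$, this problem asks whether some subfamily partitions $\{1,\dots,k\}$.

Take vertices $X$, $M_1,\dots,M_k$, and $Y_1,\dots,Y_k$, with edges $X\to M_j$, $M_j\leftrightarrow Y_j$, and $M_j\to Y_l$ for all $j,l$. Let $\mathbf X=\{X\}$ and $\mathbf Y=\{Y_1,\dots,Y_k\}$, so that $D_j=\{M_j,Y_j\}$. Let $Z_i=\mathbf V\setminus D_{K_i}$ and $n_i=1$. The effect is g-identifiable by Prop. 1(ii).

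A tile of experiment $i$ lies in $D_{K_i}$ and contains some $Y_l$. It must therefore contain every $M_j$ with $j\in K_i$. So the only tile of experiment $i$ is $D_{K_i}$, and the tilings correspond exactly to the exact covers. □
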